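\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sumord}{\succeq_{SP}}
\newcommand{\rsum}{\succeq_{\varphi,\Lambda}}

\title{Largest Social Welfare Relations on Infinite Populations without Quasi-Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Goodman and Lederman showed that, on finite-valued welfare distributions over a countably infinite population, a utilitarian relation is the largest preorder satisfying Strong Pareto, Permutation Invariance and Quasi-Independence. We replace the last axiom by invariance under an informational basis: a group of increasing rescalings applied to everyone, with a normal subgroup of rescalings that may vary by person. On the same domain, a largest preorder exists if and only if every orbit of the subgroup is dense, and we give a formula for it. Their theorem follows from the case of translations. Still on finite-valued distributions, we characterize leximin overtaking as the largest preorder under a capping axiom, and find all maximal preorders under a strong separability axiom. On arbitrary real-valued distributions, the utilitarian relation is the largest one satisfying Strong Pareto and invariance under random permutations.
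\end{abstract}

\section{Introduction}

Efficiency and impartiality are hard to reconcile when the population is infinite. A strongly Paretian ranking cannot be indifferent to every permutation of individuals \citep{vanl}. If it is indifferent only to finite permutations it can be complete, but then it is non-constructive \citep{zame,lauwers}. Much of the literature therefore studies social welfare relations (SWRs), which may be incomplete. It typically characterizes a criterion as the smallest SWR satisfying some axioms \citep{bm,bss,adb}.

\citet{gl} characterize a criterion from above. They consider distributions with finitely many welfare levels. There they prove that the utilitarian Sum Preorder contains every SWR satisfying Strong Pareto, Permutation Invariance, and a mixture axiom called Quasi-Independence. Its incompleteness is thus forced by the axioms.

This result prompts two questions.

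First, why is there a largest relation at all? Quasi-Independence builds in the linear structure of welfare, and it excludes egalitarian trade-offs. Goodman and Lederman ask whether other assumptions yield largest relations, and in particular whether any egalitarian criterion can be characterized in this way.

Second, must characterizations of this kind be confined to finite-valued distributions? Under their axioms, as they show, the Sum Preorder is no longer maximal once all real-valued distributions are allowed.

Our main result (Theorem \ref{main}) addresses the first question. We keep their domain and their first two axioms. In place of the third we impose invariance under an informational basis. This consists of a group $G$ of increasing transformations that may be applied to everyone's welfare at once, and a normal subgroup $H$ whose members may be applied person by person. \emph{A largest relation exists if and only if every orbit of $H$ is dense in $\R$.} What matters for existence is therefore that welfare levels cannot be compared across people. Up to a change of scale the largest relation takes one of three explicit forms, and it is the Sum Preorder exactly when $H$ is a dense group of translations. The theorem of Goodman and Lederman is a corollary.

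Egalitarians do compare levels, and we prove two results for them, again on finite-valued distributions. If comparisons must survive a common cap on welfare, leximin overtaking is the largest relation (Theorem \ref{leximin}). If the third axiom says only that unconcerned individuals may be added or removed, there is no largest relation, but we can describe all the maximal ones (Theorem \ref{classification}).

As to the second question, the formula of Theorem \ref{main} extends to all real-valued distributions, with one added clause, when $H$ has dense orbits and is non-abelian (Proposition \ref{nonabelian}). The Sum Preorder itself is largest on that domain if Permutation Invariance is strengthened to cover random permutations (Theorem \ref{random}).

Section \ref{setup} fixes notation and determines which comparisons the first two axioms allow. Section \ref{mainsection} states the main result. Section \ref{limits} treats egalitarian relations, separable relations and infinite-valued distributions. Section \ref{related} discusses earlier work. The proofs are in the appendix.

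\section{Setup and Motivation}\label{setup}

\subsection{Notation and Basic Definitions}

The population $X$ is countably infinite. A \emph{world} is a function $w:X\to\R$, and $W_F$ is the set of worlds with finite range. The domain $W$ is either $W_F$ or $\R^X$. An SWR is a preorder $\succeq$ on $W$, with strict part $\succ$. Inequalities between worlds are pointwise. For a permutation $\pi$ of $X$ we put $\pi(w)=w\circ\pi$.

In the ordered pair $(w,v)$, an individual $x$ is a \emph{gainer} if $w(x)>v(x)$, a \emph{loser} if $w(x)<v(x)$, and \emph{concerned} in either case. The \emph{Sum Preorder} has $w\sumord v$ if and only if the total loss $\sum_x(v(x)-w(x))^+$ is finite and at most the total gain $\sum_x(w(x)-v(x))^+$.

For a threshold $t\in\R$, count those who cross it upward and downward:
\[
u(t)=|\{x: v(x)<t\le w(x)\}|,\qquad d(t)=|\{x: w(x)<t\le v(x)\}|.
\]
These counts lie in $\{0,1,\dots,\infty\}$. The threshold is \emph{favorable} if $u(t)>d(t)$, and \emph{balanced} if $u(t)=d(t)<\infty$. If both worlds take values among $l_0<\dots<l_m$, the counts are constant on each \emph{gap} $(l_{i-1},l_i]$ and zero outside the gaps. We then write them $u_i,d_i$, and apply the same words to gaps.

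\subsection{Strong Pareto and Permutation Invariance}

\begin{description}
\item[Axiom 1. Strong Pareto] If $w\ge v$ and $w\neq v$, then $w\succ v$.
\item[Axiom 2. Permutation Invariance] For every permutation $\pi$, $w\succeq v$ is equivalent to $\pi(w)\succeq\pi(v)$.
\end{description}

We call an SWR \emph{admissible} if it satisfies both. On $W_F$ there is an exact test for whether a comparison is compatible with them.

\begin{proposition}[Threshold Test]\label{test}
Let $W=W_F$. Some admissible SWR has $w\succeq v$ if and only if, for the pair $(w,v)$, some threshold is favorable or every threshold is balanced.
\end{proposition}

\subsection{Maximality and Quasi-Independence}

We compare relations as sets of pairs. A member of a class of relations is \emph{largest} if it contains every member, and \emph{maximal} if no other member contains it.

No admissible SWR on $W_F$ is largest. Take infinite, coinfinite sets $A\subsetneq A'$, and let $\mathbf 1$ be the constant world. Proposition \ref{test} allows $2\cdot 1_A\succeq\mathbf 1$, and it allows $\mathbf 1\succeq 2\cdot 1_{A'}$. Together these violate Strong Pareto. So a further axiom is needed. Goodman and Lederman use this one:

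\begin{description}
\item[Quasi-Independence] If $w\succeq v$, then $\alpha w+(1-\alpha)z\succeq\alpha v+(1-\alpha)z$ for all $z\in W$ and $\alpha\in[0,1]$.
\end{description}

\begin{theorem*}[\citealp{gl}]
On $W_F$, the Sum Preorder is the largest admissible SWR satisfying Quasi-Independence.
\end{theorem*}

\section{Main Result}\label{mainsection}

We define the relations that will turn out to be largest (\ref{rounded}), then the axiom (\ref{rescaling}), and then state the theorem (\ref{statements}).

\subsection{Rounded Sum Preorders}\label{rounded}

Let $\Lambda$ be one of the groups $\R$, $\Z$, $\{0\}$. Put $\lfloor r\rfloor_\Lambda=\sup\{\lambda\in\Lambda:\lambda\le r\}$, with $\sup\emptyset=-\infty$. Given an increasing bijection $\varphi$ of $\R$, the \emph{rounded gain} of $x$ is
\[
\delta_{w,v}(x)=\lfloor\varphi(w(x))-\varphi(v(x))\rfloor_\Lambda .
\]
It is negative exactly for losers, and zero for the unconcerned.

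\begin{definition}[Rounded Sum Preorder]
$w\rsum v$ if and only if either
\begin{itemize}
\item[(i)] finitely many individuals are concerned and $\sum_x\delta_{w,v}(x)\ge0$, or
\item[(ii)] there are finitely many losers and infinitely many gainers.
\end{itemize}
\end{definition}

On $W_F$, the case $\Lambda=\R$ is the Sum Preorder in the scale $\varphi$. With $\Lambda=\Z$, gains are rounded down and losses are rounded up to whole units before they are added. With $\Lambda=\{0\}$, only infinitely many gainers can outweigh a loss.

\subsection{Rescaling Invariance}\label{rescaling}

Following \citet{sen}, \citet{dg} and \citet{roberts}, we describe the available welfare information by the transformations that leave social comparisons unchanged.

\begin{definition}[Informational Basis]
An \emph{informational basis} is a pair $(G,H)$, where $G$ is a group of increasing bijections of $\R$ and $H$ is a normal subgroup of $G$. A \emph{rescaling} is a map $\gamma$ on worlds of the form
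\[
(\gamma w)(x)=g\bigl(h_x(w(x))\bigr),\qquad g\in G,\quad h_x\in H .
\]
When $W=W_F$ we require the set $\{h_x:x\in X\}$ to be finite.
\end{definition}

\begin{description}
\item[Axiom 3. Rescaling Invariance] If $w\succeq v$, then $\gamma w\succeq\gamma v$ for every rescaling $\gamma$.
\end{description}

Normality ensures that the rescalings form a group. For cardinal unit comparability, $G$ is the group of increasing affine maps and $H$ is the group of translations. For cardinal or ordinal non-comparability, $G=H$ consists of the increasing affine maps or of all increasing bijections. For ratio-scale non-comparability, $G=H$ consists of the maps $t\mapsto ct$ with $c>0$. For full or level comparability, $H$ is trivial.

\subsection{Main Results}\label{statements}

The \emph{orbit} of a level $t$ is $\{h(t):h\in H\}$.

\begin{theorem}\label{main}
Let $W=W_F$, and let $(G,H)$ be an informational basis.
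\begin{enumerate}
\item There is a largest SWR satisfying Axioms 1--3 if and only if every orbit of $H$ is dense in $\R$.
\item In that case there are an increasing bijection $\varphi$ and $\Lambda\in\{\R,\Z,\{0\}\}$ such that the increasing bijections commuting with all members of $H$ are exactly the maps $t\mapsto\varphi^{-1}(\varphi(t)+\lambda)$, $\lambda\in\Lambda$. The largest SWR is $\rsum$.
\item The Sum Preorder is the largest SWR satisfying Axioms 1--3 if and only if $H$ is a dense group of translations.
\end{enumerate}
\end{theorem}

All three forms occur. Unit comparability gives $\Lambda=\R$. Cardinal and ordinal non-comparability give $\Lambda=\{0\}$. The group of all increasing bijections with $h(t+1)=h(t)+1$ gives $\Lambda=\Z$; here only a fixed step of welfare is comparable across people. There is no largest relation under full comparability, level comparability or ratio-scale non-comparability.

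\begin{corollary}\label{cor}
Let $W=W_F$. For $c\in\R$, say that an SWR is \emph{$c$-invariant} if, for all $A\subseteq X$, $w\succeq v$ is equivalent to $w+c1_A\succeq v+c1_A$.
\begin{enumerate}
\item The Sum Preorder is the largest admissible SWR that is $1$-invariant and $\sqrt2$-invariant. With $1$-invariance alone there is no largest admissible SWR.
\item Every admissible SWR satisfying Quasi-Independence is contained in an admissible SWR that is $c$-invariant for all $c$. Hence part 1 implies the theorem of Goodman and Lederman.
\end{enumerate}
\end{corollary}

\section{Limitations and Extensions of the Main Result}\label{limits}

Theorem \ref{main} is negative when levels are comparable, and it concerns only $W_F$. We now show what can be obtained beyond each of these limits.

\subsection{An Egalitarian Largest Relation}

Quasi-Independence asks that a comparison survive mixing with a third world. An egalitarian may ask instead that it survive when welfare above a given level is disregarded.

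\begin{description}
\item[Capping Invariance] If $w\succeq v$, then $\min(w,c)\succeq\min(v,c)$ for every $c\in\R$.
\end{description}

\begin{definition}[Leximin Overtaking]
For $w,v\in W_F$, $w\succeq_L v$ if and only if every gap is balanced or the lowest unbalanced gap is favorable.
\end{definition}

In a finite population, leximin is decided by the lowest gap with $u_i\ne d_i$. So $w\succeq_Lv$ holds exactly when there is a finite $A\subset X$ such that $w$ is weakly leximin-better than $v$ on every finite set containing $A$. This is the leximin time-invariant overtaking of \citet{adb}.

\begin{theorem}\label{leximin}
Let $W=W_F$. Leximin Overtaking is the largest admissible SWR satisfying Capping Invariance.
\end{theorem}

\subsection{The Maximal Separable Relations}

Rounded Sum Preorders and Leximin Overtaking share a purely ordinal property.

\begin{description}
\item[Strong Separability] If the range of an injection $\iota:X\to X$ contains everyone concerned in $(w,v)$, then $w\succeq v$ is equivalent to $w\circ\iota\succeq v\circ\iota$.
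\end{description}

The usual separability axiom lets us change the welfare of unconcerned individuals. This one also lets us add or remove them. Its maximal relations give each welfare interval two weights. One applies to a single person crossing the interval, and the other to infinitely many.

Let $\Gamma$ be a totally ordered real vector space. Write $\alpha\ll\beta$ if $n|\alpha|\le|\beta|$ for all positive integers $n$. Here an \emph{interval} is a set $I=(a,b]$ with $a<b$ real. For $p:\R\to\Gamma$ put $p(I)=p(b)-p(a)$, and extend this additively to finite unions of intervals.

\begin{definition}[Two-Weight Preorder]
Let $p,q:\R\to\Gamma$ be strictly increasing, with $p(I)\ll q(I)$ for every interval $I$. For $w,v\in W_F$, put $U=\{t:u(t)=\infty\}$ and $D=\{t:d(t)=\infty\}$. Let $S$ be the sum of $(u_i-d_i)\,p(I_i)$ over the gaps $I_i$ outside $U\cup D$. Then $w\succeq_{p,q}v$ if and only if
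\begin{equation}\label{tw}
S+\tfrac1n\,q(U)-n\,q(D)\ge0\qquad\text{for all integers }n\ge1 .
\end{equation}
The pair $(p,q)$ is \emph{tight} if the following hold, where $\Gamma_p$ is the group generated by the weights $p(I)$:
\begin{itemize}
\item[(T1)] for disjoint intervals $I,J$, either $q(I)\ll q(J)$ or $q(J)\ll q(I)$;
\item[(T2)] for each $\alpha\in\Gamma_p$ and interval $I$, either $\alpha\ll q(I)$ or $q(I)\ll\alpha$;
\item[(T3)] no nonzero $\alpha\in\Gamma_p$ has $\alpha\ll p(I)$ for every interval $I$.
\end{itemize}
\end{definition}

Subdividing the gaps does not change $S$, so the relation is well defined.

\begin{theorem}\label{classification}
Let $W=W_F$. In the class of admissible SWRs satisfying Strong Separability, the maximal members are exactly the relations $\succeq_{p,q}$ with $(p,q)$ tight. Every member of the class is contained in one of them.
\end{theorem}

\begin{remark}\label{twomax}
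Let $V$ be the real span of the indicators of intervals, ordered by the sign of the leftmost nonzero value. Order $\Gamma=V\times\R$ lexicographically, and put $q(I)=(1_I,0)$ and $p(I)=(0,\text{length of }I)$. This pair is tight. Its relation is utilitarian when finitely many are concerned. Otherwise it consults the lowest gap that is crossed infinitely often. Ordering $V$ from the right gives a second maximal relation, which consults the highest such gap.

Both relations properly contain the Sum Preorder, and each makes one of the two conflicting comparisons of Section 2.3. So the class has no largest member, even if we require utilitarianism for finite differences.
\end{remark}

\subsection{Largest Relations Beyond $W_F$}

On $\R^X$ a rescaling may use infinitely many members of $H$.

\begin{proposition}\label{nonabelian}
Let $W=\R^X$, and let $(G,H)$ be an informational basis in which $H$ is non-abelian and every orbit of $H$ is dense. Then there is a largest SWR satisfying Axioms 1--3. With $\varphi,\Lambda$ as in Theorem \ref{main}, it has $w\succeq v$ if and only if either $w\rsum v$, or $\delta_{w,v}$ is bounded below and unbounded above.
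\end{proposition}

This leaves out the utilitarian case, for which we strengthen Axiom 2 instead. By a \emph{random permutation} we mean a random variable $\pi$, valued in the permutations of $X$, such that each $\pi(x)$ has finitely many possible values. Each person then faces a finite lottery over positions, with expected welfare $\bar\pi(w)(x)=\mathbb E[w(\pi(x))]$.

\begin{description}
\item[Random Permutation Invariance] If $w\succeq v$, then $\bar\pi(w)\succeq\bar\pi(v)$ for every random permutation $\pi$.
\end{description}

If $w$ is at least as good as $v$ however the positions are assigned, the axiom asks that it remain so when they are assigned by lot and evaluated ex ante. When $\pi$ as a whole has finitely many possible values, this follows for preorders from Permutation Invariance and Quasi-Independence. The axiom goes further by allowing, for example, independent shuffles within infinitely many finite groups.

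\begin{theorem}\label{random}
Let $W=\R^X$. The Sum Preorder is the largest binary relation satisfying Strong Pareto and Random Permutation Invariance.
\end{theorem}

Neither transitivity nor Quasi-Independence is assumed here, although the Sum Preorder has both properties.

\section{Related Work}\label{related}

\subsection{Comparison to Goodman and Lederman}

The framework, and the idea of characterizing an SWR as largest, are due to \citet{gl}. Theorem \ref{main} generalizes their main theorem and supplies a converse. Proposition \ref{test} extends their analysis of two welfare levels to all of $W_F$. That analysis builds on the incompleteness argument of \citet{askell}, which is also behind Lemma \ref{finiteorder} below. Theorem \ref{leximin} answers their question about egalitarian criteria for leximin.

Their Proposition 3 aims to show that the Sum Preorder is not maximal without Quasi-Independence. As defined, the relation used there is indifferent between $1_A$ and $1_{X\setminus A}$ for infinite, coinfinite $A$, which no admissible SWR can be. Remark \ref{twomax} shows that the intended conclusion is correct.

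\subsection{Comparison to Other Characterization Results}

\citet{bm}, \citet{bss} and \citet{adb} describe utilitarian or leximin criteria by the comparisons their axioms force. Our results describe the comparisons the axioms permit.

\citet{lv} characterize the Sum Preorder on $\R^X$, in a result corrected by \citet{gl}. They assume a transfer principle, translation invariance, and ranking by totals where totals converge. Theorem \ref{random} assumes none of these. Its lotteries over positions are in the spirit of \citet{harsanyi}.

For finite populations, \citet{dg} derive utilitarianism from unit comparability, and \citet{weymark} derives the Pareto rule from anonymity and Arrow's conditions without completeness. The cases $\Lambda=\R$ and $\Lambda=\{0\}$ of Theorem \ref{main} are counterparts of those results. When finitely many are concerned, the exclusions in Proposition \ref{test} are those of the Suppes--Sen grading principle \citep{sen}.

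\citet{pivato} represents separable, permutation-invariant preferences over finite differences by sums in an ordered abelian group. Our weight $p$ plays the same role. Theorem \ref{classification} adds the weight $q$ for infinite differences, and the criterion for maximality. Its proof uses successive linear functionals, a standard device for lexicographic representations \citep[cf.][]{hw}.

\subsection{Group Actions on the Line}

The division of actions with dense orbits into three types is known; see \citet{malyutin} and \citet[Theorem 4.2]{lbmb}. Lemma \ref{scale} is a version of it, and Lemma \ref{placement} is a form of the accompanying contraction property. We prove both for completeness. The new point is their connection with largest SWRs.

\section{Conclusion}

On finite-valued worlds, an informational basis admits a largest admissible relation exactly when its person-by-person rescalings have dense orbits. That relation is a rounded sum. On the same domain, Capping Invariance yields a largest egalitarian relation, and Strong Separability yields a family of maximal relations that we have described completely.

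Two problems remain. We have not classified the maximal admissible SWRs on $W_F$ without separability. We also have no analogue of Theorem \ref{leximin} on $\R^X$, where there need not be a lowest unbalanced gap.

\appendix
\section{Proofs}

\subsection{Two Preliminary Lemmas}

These hold on both domains.

\begin{lemma}\label{finiteorder}
Let $\succeq$ be admissible and let $\pi$ have finite order. If $\pi(v)\ge w$ and $\pi(v)\ne w$, then $w\not\succeq v$.
\end{lemma}

\begin{proof}
Otherwise $\pi(v)\succ w\succeq v$. Then $\pi^{k+1}(v)\succ\pi^k(v)$ for all $k\ge 0$, and so $v\succ v$.
\end{proof}

Say that two worlds are in the same \emph{class} if they differ at finitely many individuals.

\begin{lemma}\label{glue}
Suppose each class carries a preorder satisfying Strong Pareto. Add to their union all pairs with finitely many losers and infinitely many gainers. The result is a preorder on $W$ satisfying Strong Pareto.
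\end{lemma}

\begin{proof}
If $w\succeq v\succeq z$, then $w\ge v\ge z$ outside a finite set. If either step has infinitely many gainers, so does $(w,z)$, and $w\succeq z$. Otherwise all three worlds are in one class, where transitivity is assumed. A Pareto improvement between different classes is an added pair, and its reverse is not.
\end{proof}

\subsection{Proof of Proposition \ref{test}}

\emph{Sufficiency.} Let $\succeq_t$ compare $w$ and $v$ by applying the Sum Preorder to the indicators of $\{w\ge t\}$ and $\{v\ge t\}$. This preorder strictly prefers $w$ exactly when $t$ is favorable, and is indifferent exactly when $t$ is balanced. Fix $t$. Declare $w\succeq v$ if $w\succ_tv$, or if $w\succeq_sv$ for all $s$. This is the lexicographic combination of $\succeq_t$ with $\bigcap_s\succeq_s$, so it is a preorder. It satisfies Axiom 2. It satisfies Axiom 1 because a Pareto improvement has $d\equiv0$ and $u\not\equiv0$. It contains every pair for which $t$ is favorable or all thresholds are balanced.

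\emph{Necessity.} Let both worlds take values among $l_0<\dots<l_m$. Suppose that $u_i\le d_i$ for all $i$ and that some gap is unbalanced. We construct a permutation as in Lemma \ref{finiteorder}.

Form a directed multigraph on the levels. Each concerned $x$ owns an edge from $v(x)$ to $w(x)$. Add \emph{auxiliary} edges from $l_{i-1}$ to $l_i$: exactly $d_i-u_i$ of them if $d_i$ is finite, and countably infinitely many otherwise. There is at least one auxiliary edge. Edges with the same start and end are of one \emph{kind}. An edge is \emph{abundant} if its kind is infinite. All but finitely many edges are abundant.

Cut the levels into \emph{runs} at the gaps with $d_i<\infty$. Each such gap is crossed by finitely many edges, equally many in each direction. So abundant edges stay within runs, and as many edges enter each run as leave it.

Within a run, abundant edges lead from any level to any other. To go up, use auxiliary edges. To go from $l_i$ down to $l_{i-1}$, note that $d_i=\infty$, so some abundant edge crosses gap $i$ downward. Climb to its start, follow it, and climb to $l_{i-1}$.

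Contract each run to a vertex. The non-abundant edges form a finite multigraph with equal in-degree and out-degree at each vertex, so they split into directed cycles, possibly loops. Undo the contraction, and join consecutive edges of these cycles by paths of previously unused abundant edges. This places all non-abundant edges in finitely many edge-disjoint closed trails.

Infinitely many edges of each abundant kind remain. For each such kind, fix a closed walk of abundant kinds containing it, and take countably infinitely many copies of that walk. Together these copies require countably infinitely many edges of each abundant kind. So the remaining edges can be assigned to them bijectively. All edges are now partitioned into closed trails of bounded length. Each trail contains an owned edge, since auxiliary edges only go up.

For concerned $x$, let $\pi(x)$ be the owner of the next owned edge on the trail of $x$. Let $\pi$ fix everyone else. Its cycles have bounded length, so it has finite order. We have $v(\pi(x))\ge w(x)$ for all $x$, strictly wherever an auxiliary edge intervenes. Lemma \ref{finiteorder} applies. \qed

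\subsection{Proof of Theorem \ref{main}}

There are four steps. In the first three, every orbit of $H$ is assumed dense.

\subsubsection{First Step: Finding the Scale}

Let $Z$ be the group of increasing bijections of $\R$ commuting with all members of $H$.

\begin{lemma}\label{scale}
Every nondecreasing $f:\R\to\R$ commuting with all members of $H$ lies in $Z$. There are $\varphi$ and $\Lambda\in\{\R,\Z,\{0\}\}$ such that $\varphi Z\varphi^{-1}$ is the group of translations by members of $\Lambda$.
\end{lemma}

\begin{proof}
The range of $f$ is $H$-invariant, hence dense. So $f$ is continuous and onto. The set of points near which $f$ is constant is open and $H$-invariant. If it were nonempty, it would meet every orbit and so equal $\R$, making $f$ constant. Thus $f$ is strictly increasing, and $f\in Z$.

Two members of $Z$ that agree at a point agree on its orbit, and hence everywhere. By the intermediate value theorem, the pointwise order therefore makes $Z$ a totally ordered group. If $z>\mathrm{id}$, then $z$ has no fixed point, so $z^n(0)\to\pm\infty$ as $n\to\pm\infty$. Thus $Z$ is Archimedean. By the first paragraph, $Z$ contains the pointwise infimum of each nonempty subset bounded below, and likewise for suprema.

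H\"older's theorem says that an Archimedean totally ordered group is order-isomorphic to a subgroup of $(\R,+)$. A subgroup in which these infima exist is trivial, cyclic, or all of $\R$. So there is an order-isomorphism $\lambda\mapsto z_\lambda$ onto $Z$ from some $\Lambda\in\{\R,\Z,\{0\}\}$.

If $\Lambda=\{0\}$, take $\varphi=\mathrm{id}$. If $\Lambda=\Z$, map $[0,z_1(0))$ increasingly onto $[0,1)$, and extend by $\varphi(z_n(t))=\varphi(t)+n$. If $\Lambda=\R$, the map $\lambda\mapsto z_\lambda(0)$ is strictly increasing and unbounded in both directions. It is continuous because infima and suprema in $Z$ are pointwise. Let $\varphi$ be its inverse. In each case $\varphi z_\lambda\varphi^{-1}(t)=t+\lambda$.
\end{proof}

Replacing each world $w$ by $\varphi\circ w$, and conjugating $G$ and $H$ by $\varphi$, preserves the axioms. So in the next two steps we assume $\varphi=\mathrm{id}$.

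\subsubsection{Second Step: The Block Lemma}

\begin{lemma}\label{placement}
For all $a,b,t\in\R$ and every real $r>\lfloor b-a\rfloor_\Lambda$, some $h\in H$ has $h(a)\ge t$ and $h(b)<t+r$.
\end{lemma}

\begin{proof}
Put $\rho(s)=\inf\{h(b):h\in H,\ h(a)\ge s\}$. The set is nonempty by density, so $\rho(s)\in[-\infty,\infty)$. The function $\rho$ is nondecreasing. It satisfies $\rho(h(s))=h(\rho(s))$ for $h\in H$, where $h(-\infty)=-\infty$. We must show $\rho(t)<t+r$, and may suppose that $\rho(t)$ is finite. Then $\rho$ is finite on the dense orbit of $t$, and hence everywhere. By Lemma \ref{scale}, $\rho(s)=s+\lambda$ for some $\lambda\in\Lambda$. Taking $h=\mathrm{id}$ gives $\rho(a)\le b$. So $\lambda\le\lfloor b-a\rfloor_\Lambda<r$.
\end{proof}

We use this to lay the changes of several individuals end to end.

\begin{lemma}[Block Lemma]\label{block}
Let $\succeq$ satisfy Axioms 1--3 for the basis $(H,H)$, on either domain, and let $w\ne v$. Suppose the concerned individuals can be partitioned into blocks of bounded finite size, on each of which $\delta_{w,v}$ has negative sum. Then $w\not\succeq v$.
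\end{lemma}

\begin{proof}
List a block as $x_1,\dots,x_n$. Choose reals $r_k>\delta_{w,v}(x_k)$ with sum zero. Put $t_k=r_1+\dots+r_k$, so that $t_0=t_n=0$. By Lemma \ref{placement} there are $h_{x_k}\in H$ with
\[
h_{x_k}(v(x_k))\ge t_{k-1},\qquad h_{x_k}(w(x_k))<t_k .
\]
Make the same choices for blocks with the same list of pairs $(v(x_k),w(x_k))$, and use the identity for the unconcerned. On $W_F$ there are finitely many such lists. So on either domain we obtain a rescaling $\gamma$.

Let $\pi$ send each $x_k$ to $x_{k+1}$, cyclically within its block, and fix the unconcerned. It has finite order, and
\[
(\gamma w)(x_k)<t_k\le(\gamma v)(\pi(x_k)).
\]
By Lemma \ref{finiteorder}, $\gamma w\not\succeq\gamma v$. By Axiom 3, $w\not\succeq v$.
\end{proof}

\subsubsection{Third Step: Dense Orbits Suffice}

We first check that $\rsum$ satisfies the axioms for $(H,H)$. Since $\Lambda$ is a group,
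\begin{equation}\label{super}
\delta_{w,z}\ge\delta_{w,v}+\delta_{v,z}.
\end{equation}
So clause (i) defines a preorder on each class. It satisfies Strong Pareto, because rounded gains are negative exactly for losers and zero for the unconcerned. Lemma \ref{glue} now applies, and Axiom 2 is immediate. Each $h\in H$ commutes with translation by $\lambda\in\Lambda$, so $b\ge a+\lambda$ is equivalent to $h(b)\ge h(a)+\lambda$. Members of $H$ therefore preserve rounded gains, which gives Axiom 3 for $(H,H)$.

Now let $\succeq$ satisfy the axioms for $(H,H)$, and suppose that $w\rsum v$ fails. If finitely many are concerned, they form a single block with negative sum. Otherwise there are infinitely many losers. Since $\delta_{w,v}$ takes finitely many values, there is an $M$ such that any one gainer and any $M$ losers have negative total rounded gain. Give each gainer a separate set of $M$ losers, and make each remaining loser a singleton block. In both cases the Block Lemma gives $w\not\succeq v$. Thus $\rsum$ is largest for $(H,H)$.

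Finally let $g\in G$. By normality, the relation $\{(g\circ w,g\circ v):w\rsum v\}$ also satisfies the axioms for $(H,H)$. So it is contained in $\rsum$. Hence $\rsum$ satisfies Axiom 3 for $(G,H)$, and it is largest for that basis too. This proves part 2 and the sufficiency in part 1.

\subsubsection{Fourth Step: Dense Orbits Are Necessary}

Suppose that the orbit of $t_0$ has closure $K_0\ne\R$. We construct two SWRs that satisfy Axioms 1--3 and lie in no common admissible SWR.

For $w\in W_F$, let $K(w)$ be the closure of the union of the orbits of the levels that $w$ takes infinitely often. This set is nonempty, is $H$-invariant, and depends only on the class of $w$. Let $\gamma$ be a rescaling, and put $g_x=gh_x$. Only finitely many $h_x$ occur, and $g$ carries $H$-orbits onto $H$-orbits. Therefore
\begin{equation}\label{K}
K(\gamma w)=g(K(w))=g_x(K(w))\qquad\text{for every }x .
\end{equation}

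For nonempty closed $K\subseteq\R$, let $\kappa_K(t)$ be given by any one of the rules
\[
\sup\{k\in K:k\le t\},\quad \inf\{k\in K:k\ge t\},\quad \min\{t,e(K)\},\quad\max\{t,e(K)\},
\]
where $e$ is either $\sup$ or $\inf$, and infinite values are allowed. Each rule is nondecreasing in $t$. For every increasing bijection $f$, extended to fix $\pm\infty$, each satisfies
\begin{equation}\label{equiv}
\kappa_{f(K)}(f(t))=f(\kappa_K(t)).
\end{equation}
Write $\hat w=\kappa_{K(w)}\circ w$. For $w,v$ in one class, declare $w\succeq v$ if $w\ge v$, or if $\hat w\ge\hat v$ and $\hat w\ne\hat v$. Within a class $w\ge v$ implies $\hat w\ge\hat v$, so this is a preorder satisfying Strong Pareto. Extend it by Lemma \ref{glue}. The result satisfies Axiom 2, and it satisfies Axiom 3 by \eqref{K} and \eqref{equiv}.

Let $\langle r,s\rangle$ give $r$ and $s$ to two fixed individuals and $t_0$ to everyone else. All these worlds have $K=K_0$.

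Suppose $\R\setminus K_0$ has a bounded component $(a,b)$, and take $a<r<s<b$. The second rule gives $\langle r,r\rangle\succeq\langle a,b\rangle$. The first gives $\langle a,b\rangle\succeq\langle s,s\rangle$.

Otherwise $K_0$ is connected, and we can choose $e$ so that $a=e(K_0)$ is finite. The fourth rule gives $\langle a-2,a+1\rangle\succeq\langle a,a\rangle$. The third gives $\langle a,a\rangle\succeq\langle a-1,a+1\rangle$.

In either case a preorder containing both comparisons violates Strong Pareto. This completes part 1.

For part 3, suppose $H$ is a dense group of translations. A continuous map commuting with $H$ commutes with all translations, and so is a translation. We may thus take $\varphi=\mathrm{id}$ and $\Lambda=\R$, which gives the Sum Preorder.

Conversely, suppose the Sum Preorder is largest. It is indifferent between two worlds that differ by exchanging levels $a$ and $b$ between two people. Applying $h\in H$ to one of these people gives $h(b)-h(a)=b-a$. So $H$ consists of translations, and it is dense by part 1. \qed

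\subsection{Proof of Corollary \ref{cor}}

For part 1, apply Theorem \ref{main} with $G=H$ the translations by $\Z+\sqrt2\,\Z$, and then with the translations by $\Z$. The rescalings are generated by the stated operations $w\mapsto w+c1_A$.

For part 2, let $C=\{\lambda(w-v):\lambda>0,\ w\succeq v\}$. If $w_1\succeq v_1$ and $w_2\succeq v_2$, then two uses of Quasi-Independence give
\[
\alpha w_1+(1-\alpha)w_2\succeq\alpha v_1+(1-\alpha)w_2\succeq\alpha v_1+(1-\alpha)v_2 ,
\]
as in \citet[Lemma 1]{gl}. So $C$ is closed under addition. It is permutation invariant, contains every nonnegative member of $W_F$, and contains no nonzero nonpositive one. The relation defined by $w-v\in C$ is therefore admissible. It is $c$-invariant for all $c$, and it contains $\succeq$. Since the Sum Preorder satisfies Quasi-Independence, the last assertion follows. \qed

\subsection{Proof of Theorem \ref{leximin}}

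On worlds with values among $l_0<\dots<l_m$, the relation $\succeq_L$ is the lexicographic combination of the preorders $\succeq_{l_1},\dots,\succeq_{l_m}$ from the proof of Proposition \ref{test}. Any three worlds in $W_F$ share such a list, so $\succeq_L$ is a preorder. Axioms 1 and 2 follow as in that proof.

Capping at $c$ leaves the counts unchanged for $t\le c$ and makes them zero for $t>c$. So it either preserves the counts at the lowest unbalanced gap or leaves every gap balanced. Hence $\succeq_L$ satisfies Capping Invariance.

If $w\succeq_Lv$ fails, the lowest unbalanced gap $(a,b]$ is not favorable. After capping at $b$, no threshold is favorable and some threshold is unbalanced. By Proposition \ref{test}, no admissible SWR has $\min(w,b)\succeq\min(v,b)$. So no admissible SWR satisfying Capping Invariance has $w\succeq v$. \qed

\subsection{Proof of Theorem \ref{classification}}

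Given a finite set of levels, call $(u_i,d_i)_i$ the \emph{profile} of a pair. Every list of counts is a profile: let each concerned individual cross a single gap. Call a profile \emph{forbidden} if no gap is favorable and some gap is unbalanced.

Let $\succeq$ be admissible and strongly separable. By Proposition \ref{test}, no pair $w\succeq v$ has a forbidden profile. Moreover, the profiles of such pairs are closed under addition. To see this, split $X$ into two copies of itself. If $w_1\succeq v_1$ and $w_2\succeq v_2$, then Strong Separability gives $(w_1,w_2)\succeq(v_1,w_2)\succeq(v_1,v_2)$ for the combined worlds.

\subsubsection{First Step: Two-Weight Preorders Satisfy the Axioms}

The relation $\succeq_{p,q}$ is reflexive. It depends only on the counts, which gives Axiom 2 and Strong Separability. A Pareto improvement has $D=\emptyset$ and $S\ge0$. Its reverse has $U=\emptyset$ and $S\le0$, with $S<0$ or $D\ne\emptyset$. This gives Axiom 1.

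For transitivity, let $(w,v)$ and $(v,z)$ satisfy \eqref{tw}, with data $S_j,U_j,D_j$ for $j=1,2$. Let $S,U,D$ be the data of $(w,z)$. Put $D'=D_1\cup D_2$ and $Y=U_1\cup U_2\cup D'$. Then $D\subseteq D'$ and $Y\setminus D'\subseteq U\subseteq Y$. Outside $Y$ all counts are finite, and net counts add. So $S-S_1-S_2$ is an integer combination of weights $p(I)$ with $I\subseteq Y$, and hence $S-S_1-S_2\ll q(Y)$. For every $n\ge1$,
\begin{align*}
S+\tfrac1n q(U)-nq(D)
&\ge S_1+S_2-\tfrac1{2n}q(Y)+\tfrac1n\bigl(q(Y)-q(D')\bigr)-nq(D')\\
&\ge S_1+S_2+\tfrac1{2n}q(Y)-2nq(D')\\
&\ge\sum_{j=1,2}\Bigl(S_j+\tfrac1{4n}q(U_j)-4nq(D_j)\Bigr)\ \ge\ 0 .
\end{align*}

\subsubsection{Second Step: Weights on Finitely Many Levels}

Let $\succeq$ be admissible and strongly separable. Fix a finite set $F$ of levels with gaps $I_1,\dots,I_m$, where $m\ge1$. Let $\mathcal P$ be the set of profiles of pairs $w\succeq v$ with values in $F$.

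We run a procedure that maintains a set $O$ of gap indices and a set $\mathcal Q\subseteq\mathcal P$. The set $\mathcal Q$ always contains zero and is closed under addition, and its members have finite counts on $O$. Initially $O=\emptyset$ and $\mathcal Q=\mathcal P$. Let $N\subseteq\Z^O$ be the current set of net vectors $(u_i-d_i)_{i\in O}$ of members of $\mathcal Q$. Make either of the following moves for as long as one is available.
\begin{itemize}
\item[(A)] Choose $i\notin O$ such that $d_i<\infty$ throughout $\mathcal Q$. Discard the profiles with $u_i=\infty$, and add $i$ to $O$.
\item[(B)] Choose a linear functional $\ell$ on $\R^O$ that is nonnegative on $N$ and not identically zero there. Discard the profiles whose net vector has $\ell>0$.
\end{itemize}
Move (A) occurs at most $m$ times, and each move (B) lowers the dimension of the span of $N$. So the procedure stops, say after $k$ moves.

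At the end $N$ is a group. Indeed, since (B) is unavailable, finite-dimensional separation shows that the convex cone generated by $N$ equals its span. For $c\in N$, the vector $-c$ is thus a nonnegative combination of members of $N$. All these vectors are integral, so the coefficients can be taken rational. Hence $-jc\in N$ for some integer $j\ge1$, and $-c=-jc+(j-1)c\in N$.

At the end $O$ contains every index. Otherwise, since (A) is unavailable, we could choose for each $i\notin O$ a member of $\mathcal Q$ with $d_i=\infty$. Add these profiles, and then add a member of $\mathcal Q$ that cancels their net vector on $O$. The result would be a forbidden profile in $\mathcal P$.

The profile of a single person moving up across $I_i$ belongs to $\mathcal P$, and it must have been discarded. Otherwise the negative of its net vector would be in $N$, again giving a forbidden profile.

Order $\R^k$ lexicographically. Let $q_F(I_i)$ be the unit vector of the move at which $i$ entered $O$. If move $s$ is of type (B) and $i\in O$ at that time, let coordinate $s$ of $p_F(I_i)$ be the $i$th coefficient of its functional. Let all other coordinates be zero. Extend both weights additively.

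Consider the left side of \eqref{tw} for a profile present at the start of move $s$. If the move is of type (A), coordinate $s$ is $1/n$ when the profile is discarded and $0$ otherwise. If it is of type (B), coordinate $s$ is the value of $\ell$ on the net vector. So for any profile in $\mathcal P$, the coordinates are zero until it is discarded, and positive at that move. Thus \eqref{tw} holds throughout $\mathcal P$. Applying this to the single-person profiles gives $p_F(I_i)>0$.

The vector $p_F(I_i)$ vanishes up to and including the move at which $i$ entered $O$. So $p_F(I_i)\ll q_F(I_i)$, and the same follows for unions of gaps. Disjoint unions of gaps have $q_F$-weights with different leading coordinates, which gives (T1). The $p_F$-weights are supported on moves (B) and the $q_F$-weights on moves (A), which gives (T2). These statements concern intervals with endpoints in $F$.

\subsubsection{Third Step: Weights on All Levels}

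Choose an ultrafilter on the collection of these finite sets $F$ that contains $\{F:t\in F\}$ for each $t\in\R$. Let $\Gamma$ be the ultraproduct of the lexicographic spaces just constructed. It is a totally ordered real vector space. For $t\in F$, let $p_F(t)$ be the total weight of the gaps below $t$. Let $p(t)\in\Gamma$ be the class of $(p_F(t))_F$, and define $q$ likewise.

Strict monotonicity, the relations $p(I)\ll q(I)$, and \eqref{tw} for pairs $w\succeq v$ consist of inequalities that each involve finitely many levels. Each holds whenever $F$ contains those levels, and so holds in $\Gamma$. In each instance of (T1) or (T2), one alternative holds on a set in the ultrafilter, and so holds in $\Gamma$.

To obtain (T3), divide by the order-convex subspace
\[
\Gamma_0=\{\alpha:\alpha\ll p(I)\text{ for every interval }I\}.
\]
The quotient is totally ordered. The quotient map preserves weak inequalities, and hence $\ll$. No $p(I)$ or $q(I)$ lies in $\Gamma_0$, so both maps remain strictly increasing. Suppose that in the quotient $\alpha\ll p(I)$ for all $I$. Then for each $n$ and $I$ there is $\beta\in\Gamma_0$ with $2n|\alpha|\le p(I)+\beta\le2p(I)$ in $\Gamma$. So $\alpha\in\Gamma_0$, which proves (T3).

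We have shown that $\succeq$ is contained in the relation of a tight pair. By the first step, if $\succeq$ is maximal then it equals that relation.

\subsubsection{Fourth Step: Tight Pairs Give Maximal Relations}

Let $(p,q)$ be tight, and let $\succeq$ be an admissible, strongly separable SWR containing $\succeq_{p,q}$. Suppose that $w\succeq v$ although \eqref{tw} fails. We find a profile satisfying \eqref{tw} whose sum with a positive multiple of the profile of $(w,v)$ is forbidden. This is a contradiction.

\emph{Case 1: $U\cup D=\emptyset$.} Then $S<0$. By (T3) there are an interval $I$ and an integer $j\ge1$ with $-jS>p(I)$. Add the endpoints of $I$ to the list of levels. Take $j$ copies of the reversed profile $(d_i,u_i)_i$, together with one person moving down across $I$. This satisfies \eqref{tw}. Adding $j$ copies of the original profile gives net count $-1$ on $I$ and $0$ elsewhere, which is forbidden.

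\emph{Case 2: $U\cup D\ne\emptyset$.} Let $I$ be the gap in $U\cup D$ of greatest $q$-weight. By (T1), $q(J)\ll q(I)$ for every other gap $J$ in $U\cup D$. By (T2) there are two subcases.

\emph{Case 2a: $q(I)\ll S$.} Since \eqref{tw} fails, $S<0$. Take counts $(d_i,u_i)$ outside $U\cup D$ and $(0,\infty)$ on $U\cup D$. This profile satisfies \eqref{tw}, because $-S-nq(U\cup D)\ge0$ for all $n$.

\emph{Case 2b: $S\ll q(I)$.} Since \eqref{tw} fails, $I\subseteq D$. Take the profile described in Case 2a, but with counts $(\infty,0)$ on $I$. It satisfies \eqref{tw}, because $\frac1nq(I)$ dominates the other terms.

In both subcases, the sum with the original profile is balanced outside $U\cup D$ and has infinite downward counts throughout $U\cup D$. So it is forbidden. \qed

\subsection{Proof of Proposition \ref{nonabelian}}

Again assume $\varphi=\mathrm{id}$. If $\Lambda=\R$, then $H$ commutes with all translations, so it consists of translations and is abelian. Hence $\Lambda$ is $\Z$ or $\{0\}$, and every loser has rounded gain at most $-1$.

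The earlier verification that $\rsum$ satisfies Axioms 1--3 for $(H,H)$ applies on $\R^X$. If $\Lambda=\{0\}$, the new clause adds no pairs. If $\Lambda=\Z$, every pair in the enlarged relation has rounded gains bounded below. So by \eqref{super}, composing an added pair with any pair of the relation, in either order, gives a pair satisfying the new clause. This gives transitivity. Added pairs have gainers, and they are preserved by permutations and by rescalings for $(H,H)$. So the axioms still hold.

Suppose $(w,v)$ is outside the enlarged relation. If finitely many are concerned, they form one block with negative sum. Otherwise there are infinitely many losers, and $\delta_{w,v}$ is bounded above or unbounded below. If it is bounded above, choose a positive integer $M$ exceeding the bound, and give each gainer a separate set of $M$ losers. If it is not, then $\Lambda=\Z$ and it is unbounded below. We can then successively match each gainer with an unused loser so that their sum is negative. Make the remaining losers singletons.

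In every case the Block Lemma excludes $w\succeq v$. So the enlarged relation is largest for $(H,H)$. The normality argument at the end of the third step for Theorem \ref{main} shows that it is largest for $(G,H)$. \qed

\subsection{Proof of Theorem \ref{random}}

For $f\ge0$, Tonelli's theorem gives $\sum_x\bar\pi(f)(x)=\sum_xf(x)$. Apply this to the positive and negative parts of $w-v$. If $w\sumord v$, then $\bar\pi(w)-\bar\pi(v)$ is a difference of two nonnegative functions, where the second has a finite total no greater than that of the first. So $\bar\pi(w)\sumord\bar\pi(v)$. Strong Pareto is immediate.

Now suppose that $w\sumord v$ fails, and put $f=w-v$. It suffices to find a random permutation with $\bar\pi(f)(x)<0$ for all $x$. For then Strong Pareto excludes $\bar\pi(w)\succeq\bar\pi(v)$, and invariance excludes $w\succeq v$.

\emph{Case 1: the total loss is infinite.} Enumerate $X$. Repeatedly take the first unused individual, and add unused losers until the sum of $f$ is negative. This partitions $X$ into finite blocks with negative sums. Shuffle each block uniformly and independently. Then $\bar\pi(f)(x)$ is the average of $f$ over the block of $x$, which is negative.

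\emph{Case 2: $f$ is absolutely summable, with sum $-\sigma<0$.} Cut an enumeration of $X$ into consecutive nonempty finite blocks $B_1,B_2,\dots$ of nondecreasing size, with $|B_{2j}|=|B_{2j-1}|$ and
\[
\tau_n:=\sum_{x\notin B_1\cup\dots\cup B_n}|f(x)|\le4^{-n}\sigma\qquad\text{for all }n .
\]
This is achieved by taking $B_{2j-1}$ so long that $\tau_{2j-1}\le4^{-2j}\sigma$.

Place a token labeled $y$ on each position $y\in X$. At stage $n=1,2,\dots$, shuffle the tokens on $B_n\cup B_{n+1}$ uniformly, independently of earlier stages. For $x\in B_n$, let $\pi(x)$ be the label on $x$ after stage $n$. That token never moves again, so $\pi$ is injective. Its label lies in the finite set $B_1\cup\dots\cup B_{n+1}$.

Once a token has entered a shuffle, it takes part in every later stage until it comes to rest. At each odd stage it does so with conditional probability $1/2$. So almost surely every token comes to rest, and $\pi$ is a permutation.

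Let $m_n$ be the expected sum of $f$ over the labels shuffled at stage $n$. We claim that
\[
m_n\le-\sigma(2^{-n}+4^{-n}).
\]
First, $m_1\le-\sigma+\tau_2\le-\frac34\sigma$. For $n\ge2$,
\[
m_n=\frac{|B_n|}{|B_{n-1}|+|B_n|}\,m_{n-1}+\sum_{x\in B_{n+1}}f(x)\le\tfrac12m_{n-1}+4^{-n}\sigma,
\]
since $m_{n-1}<0$ and the fraction is at least $1/2$. The claim follows by induction. For $x\in B_n$ we conclude that $\bar\pi(f)(x)=m_n/(|B_n|+|B_{n+1}|)<0$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Asheim et~al.(2010)]{adb} G.~B. Asheim, C.~d'Aspremont and K.~Banerjee. Generalized time-invariant overtaking. \emph{Journal of Mathematical Economics} 46:519--533, 2010.

\bibitem[Askell(2018)]{askell} A.~Askell. \emph{Pareto Principles in Infinite Ethics}. PhD thesis, New York University, 2018.

\bibitem[Basu and Mitra(2007)]{bm} K.~Basu and T.~Mitra. Utilitarianism for infinite utility streams: a new welfare criterion and its axiomatic characterization. \emph{Journal of Economic Theory} 133:350--373, 2007.

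\bibitem[Bossert et~al.(2007)]{bss} W.~Bossert, Y.~Sprumont and K.~Suzumura. Ordering infinite utility streams. \emph{Journal of Economic Theory} 135:579--589, 2007.

\bibitem[d'Aspremont and Gevers(1977)]{dg} C.~d'Aspremont and L.~Gevers. Equity and the informational basis of collective choice. \emph{Review of Economic Studies} 44:199--209, 1977.

\bibitem[Goodman and Lederman(2024)]{gl} J.~Goodman and H.~Lederman. Maximal social welfare relations on infinite populations satisfying permutation invariance. arXiv:2408.05851, 2024.

\bibitem[Harsanyi(1953)]{harsanyi} J.~C. Harsanyi. Cardinal utility in welfare economics and in the theory of risk-taking. \emph{Journal of Political Economy} 61:434--435, 1953.

\bibitem[Hausner and Wendel(1952)]{hw} M.~Hausner and J.~G. Wendel. Ordered vector spaces. \emph{Proceedings of the American Mathematical Society} 3:977--982, 1952.

\bibitem[Lauwers(2010)]{lauwers} L.~Lauwers. Ordering infinite utility streams comes at the cost of a non-Ramsey set. \emph{Journal of Mathematical Economics} 46:32--37, 2010.

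\bibitem[Lauwers and Vallentyne(2004)]{lv} L.~Lauwers and P.~Vallentyne. Infinite utilitarianism: more is always better. \emph{Economics and Philosophy} 20:307--330, 2004.

\bibitem[Le~Boudec and Matte~Bon(2019)]{lbmb} A.~Le~Boudec and N.~Matte~Bon. Triple transitivity and non-free actions in dimension one. arXiv:1906.05744, 2019.

\bibitem[Malyutin(2008)]{malyutin} A.~V. Malyutin. Classification of the group actions on the real line and circle. \emph{St.\ Petersburg Mathematical Journal} 19:279--296, 2008.

\bibitem[Pivato(2014)]{pivato} M.~Pivato. Additive representation of separable preferences over infinite products. \emph{Theory and Decision} 77:31--83, 2014.

\bibitem[Roberts(1980)]{roberts} K.~W.~S. Roberts. Interpersonal comparability and social choice theory. \emph{Review of Economic Studies} 47:421--439, 1980.

\bibitem[Sen(1970)]{sen} A.~K. Sen. \emph{Collective Choice and Social Welfare}. Holden-Day, 1970.

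\bibitem[Van~Liedekerke(1995)]{vanl} L.~Van~Liedekerke. Should utilitarians be cautious about an infinite future? \emph{Australasian Journal of Philosophy} 73:405--407, 1995.

\bibitem[Weymark(1984)]{weymark} J.~A. Weymark. Arrow's theorem with social quasi-orderings. \emph{Public Choice} 42:235--246, 1984.

\bibitem[Zame(2007)]{zame} W.~R. Zame. Can intergenerational equity be operationalized? \emph{Theoretical Economics} 2:187--202, 2007.

\end{thebibliography}

\end{document}
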